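# On Integrands with Bounded Remainder for Scrambled Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth integrand, the quadrature based on the first $N$ points of a scrambled $(t,s)$-sequence has root mean square error $\mathcal O(N^{-1})$ for every $N$. We ask whether a single run attains this rate for all $N$ at once. For digital sequences under nested scrambling we prove that it does, almost surely, whenever the integrand satisfies a Besov-type condition of mixed smoothness $1/2$. For $(0,1)$-sequences this condition is also necessary, and a slightly stronger one suffices under Matoušek's scrambling. For nested scrambled digital sequences and a class of integrands of mixed smoothness one, the error is at most $C(\log\log(1/\delta))^s/N$ for all $N$ with probability $1-\delta$, and the dependence on $\delta$ is sharp on that class. For general $(t,s)$-sequences the almost sure error on the same class is $\mathcal O((\log\log N)^s/N)$. Some loss is unavoidable: in every dimension $s$ and prime base $b\ge\max(3,s)$ we construct a $(t,s)$-sequence such that no scrambling of it integrates $\varphi(\mathbf x)=x_1$ at the rate $N^{-1}$.

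## 1. Introduction

Let $\varphi\in L^2[0,1)^s$ have integral $I(\varphi)$, and let $(\tilde{\mathbf x}^n)_{n\ge0}$ be a $(t,s)$-sequence in base $b$, scrambled as in Owen (1995). The average of $\varphi$ over the first $N$ points has error $S_N/N$, where
$$
S_N=S_N(\varphi)=\sum_{n=0}^{N-1}\big(\varphi(\tilde{\mathbf x}^n)-I(\varphi)\big)
$$
is the *remainder*. For smooth $\varphi$ and $N=b^m$ the root mean square error is $\mathcal O(N^{-3/2}(\log N)^{(s-1)/2})$ (Owen, 1997b, 2008). For unrestricted $N$, Yue and Mao (1999) obtained $\mathcal O(N^{-1}(\log N)^{(s-1)/2})$. Gerber (2015, Proposition 1) removed the logarithm, showing that $\sup_N\mathrm{Var}(S_N)<\infty$. The resulting rate $N^{-1}$ is the best possible for extensible rules with equal weights (Owen, 2016).

These results treat one value of $N$ at a time. Yet a main reason to leave $N$ free is to add points until the output looks accurate enough, and then $N$ depends on the points. It is therefore natural to ask whether the remainder is bounded *along the run*:
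$$
\text{is }\ S^*(\varphi):=\sup_{N\ge1}|S_N(\varphi)|\ \text{ finite almost surely?}
$$

The pathwise results we know of do not decide this. The Koksma–Hlawka inequality gives $S_N=\mathcal O((\log N)^s)$ for integrands of bounded variation (Niederreiter, 1992), and the strong law of Owen and Rudolf (2021) gives $S_N=o(N)$. Deterministic results suggest a negative answer. Functions with bounded remainder for the van der Corput sequence were studied by Hellekalek and Larcher (1989); see also Faure et al. (2015, Section 2.7). For that sequence even $\varphi(x)=x$ has a remainder of order $\log N$ infinitely often (Owen and Pan, 2022, Proposition 2). Moreover, for $s\ge2$ every fixed sequence has unbounded remainder on some integrand with square integrable mixed derivatives (Owen and Pan, 2022, Corollary 1).

We show that the answer is nevertheless positive for scrambled *digital* sequences, such as those of Sobol', Faure and Niederreiter. Mixed smoothness above $1/2$ is enough, and no periodicity is needed. For a fixed smooth integrand, scrambling thus removes all $s$ logarithms from the Koksma–Hlawka rate, at all sample sizes simultaneously. For nested scrambled digital $(0,1)$-sequences we determine exactly which integrands have bounded remainder.

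The digital structure, which plays no role in the variance bounds above, cannot be dropped here. For a general $(t,s)$-sequence the remainder of a smooth integrand is almost surely $\mathcal O((\log\log N)^s)$, but it can be unbounded in every dimension. For $s=1$ the order $\log\log N$ is attained by a sequence that has the same variance as the van der Corput sequence for every $N$ and every integrand.

Section 2 fixes the notation. Section 3 contains the bounds for $S^*$, and Section 4 the non-digital examples. Section 5 concludes, and the longer proofs are in Appendix A.

## 2. Background

Throughout, $\mathbb N=\{0,1,\dots\}$, and $C,c$ are positive constants that depend only on $b,s,t$ and may change from line to line. Each coordinate of a point is identified with its string of digits in base $b$. The digits of an index are written $n=\sum_{k\ge0}n_kb^k$.

For $\kappa=(k_1,\dots,k_s)\in\mathbb N^s$ put $|\kappa|=\sum_jk_j$. A *$\kappa$-box* is the set obtained by prescribing the first $k_j$ digits of coordinate $j$ for every $j$. A *block of level $m$* is a set of indices $\{ab^m,\dots,(a+1)b^m-1\}$ with $a\in\mathbb N$. The sequence $(\mathbf x^n)$ is a *$(t,s)$-sequence* if, whenever $m\ge|\kappa|+t$, each block of level $m$ puts exactly $b^{m-|\kappa|}$ points in each $\kappa$-box.

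When $b$ is a prime power we identify digits with elements of $\mathbb F_b$, the digit $0$ with zero, and write $\oplus,\ominus$ for digitwise addition and subtraction. The sequence is *digital* if the map from the digits of $n$ to those of $\mathbf x^n$ is $\mathbb F_b$-linear (Dick and Pillichshammer, 2010, Chapter 4).

*Nested scrambling* attaches an independent uniform permutation $\pi_{j,v}$ of the digits to every coordinate $j$ and finite word $v$. It applies $\pi_{j,v}$ to the digit that follows the prefix $v$ in coordinate $j$. This is the scrambling we mean unless stated otherwise. The scrambling of Matoušek (1998) applies a random invertible lower triangular matrix and a random digital shift to each coordinate. Both methods permute the $\kappa$-boxes, make each point uniform, and give the same joint law to each pair of points.

Let $E_{j,k}$ average a function over the $b$-ary intervals of length $b^{-k}$ in the variable $x_j$, with $E_{j,-1}=0$. Put
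$$
\Delta_\kappa=\prod_{j=1}^s(E_{j,k_j}-E_{j,k_j-1}),\qquad \nu_\kappa=\Delta_\kappa\varphi,\qquad \sigma_\kappa=\|\nu_\kappa\|_2 .
$$
Up to a shift of indices, $\varphi=I(\varphi)+\sum_{\kappa\ne0}\nu_\kappa$ is the orthogonal Haar decomposition of Owen (1997a). The function $\nu_\kappa$ is constant on $\kappa$-boxes. If $k_j\ge1$, it sums to zero over the $k_j$-th digit of coordinate $j$. If the partial derivatives of $\varphi$ of order at most one in each variable are continuous on $[0,1]^s$, then $\sigma_\kappa=\mathcal O(b^{-|\kappa|})$ (Owen, 2008, Lemma 2).

For a finite set $J$ of indices, $S_J$ is defined like $S_N$ with the sum taken over $J$. We set $S_0=0$ and $S_M^*=\max_{N\le M}|S_N|$. Three facts, valid for both scramblings, will be used.

First, if $\kappa\neq0$ then $S_B(\nu_\kappa)=0$ for every block $B$ of level $|\kappa|+t$. Second, the series $S_N(\varphi)=\sum_{\kappa\ne0}S_N(\nu_\kappa)$ converges in mean square for each $N$, so that almost surely
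$$
S^*(\varphi)\le\sum_{\kappa\ne0}S^*(\nu_\kappa), \tag{1}
$$
and likewise for $S^*_M$. Third, every block $B$ satisfies
$$
\mathbb E\,S_B(\varphi)^2\le\Gamma\,|B|\,\|\varphi-I(\varphi)\|_2^2,\qquad \Gamma=b^t\Big(\frac{b+1}{b-1}\Big)^s. \tag{2}
$$
This is Owen (1998, Theorem 1) for blocks of level at least $t$, and is trivial for smaller blocks. Applied to an indicator, (2) shows that a given set of positive measure is almost surely visited infinitely often.

## 3. Error bounds that hold for all sample sizes

### 3.1. Bounded remainder

The relevant measure of smoothness is
$$
\|\varphi\|_*=\sum_{\kappa\ne0}b^{|\kappa|/2}\sigma_\kappa,
$$
a Haar–Besov seminorm of mixed smoothness $1/2$. Our main result is the following maximal inequality, proved in Appendix A.1.

**Theorem 1.** *For a nested scrambled digital $(t,s)$-sequence and every $\varphi\in L^2[0,1)^s$,*
$$
\Big(\mathbb E\sup_{N\ge1}S_N(\varphi)^2\Big)^{1/2}\le C\,\|\varphi\|_* .
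$$

In dimension one there is a converse for each individual integrand (Appendix A.2).

**Theorem 2.** *Consider a nested scrambled $(0,1)$-sequence in base $b\ge2$, digital or not, and let $\varphi\in L^2[0,1)$. If $\|\varphi\|_*=\infty$, then $S^*(\varphi)=\infty$ almost surely. Hence, for a digital $(0,1)$-sequence, the remainder is bounded with probability one if $\|\varphi\|_*<\infty$, and with probability zero otherwise.*

The first coordinate of a Sobol' or Faure sequence is a $(0,1)$-sequence. Functions of $x_1$ alone therefore show that, in every dimension, Theorem 1 fails if the exponent $1/2$ in $\|\cdot\|_*$ is lowered or if the sum is replaced by an $\ell^r$ norm with $r>1$.

Theorem 1 rests on the following observation. Seen through $\nu_\kappa$, every long block of a digital sequence is the first block in another order, and that order respects sub-blocks.

**Lemma 1.** *Consider a digital $(t,s)$-sequence under either scrambling. Let $\kappa\ne0$ and $m=|\kappa|+t$. For each $N$ there are non-random $d,r\in\{0,\dots,b^m-1\}$ such that*
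$$
S_N(\nu_\kappa)=S_J(\nu_\kappa),\qquad J=\{n\oplus d:\ 0\le n<r\}.
$$
*If $B_l$ denotes the block of level $l$ containing $r\oplus d$, then $J$ is a disjoint union, over $0\le l<m$, of at most $b-1$ blocks of level $l$ contained in $B_{l+1}\setminus B_l$.*

*Proof.* Write $N=ab^m+r$ with $r<b^m$. The $a$ complete blocks contribute zero. Choose $d<b^m$ such that $\mathbf x^d$ lies in the $\kappa$-box of $\mathbf x^{ab^m}$. By linearity, $\mathbf x^{ab^m+n}$ and $\mathbf x^{n\oplus d}$ share a $\kappa$-box for all $n<b^m$, and so do their scrambled versions. This gives the identity.

Sorting the integers $n<r$ by the highest digit at which they differ from $r$ gives the decomposition when $d=0$. The general case follows because $n\mapsto n\oplus d$ permutes the blocks of each level. ∎

Combining Lemma 1 with the classical Rademacher–Menshov argument already gives Theorem 1 up to a factor of order $|\kappa|$ in each term. This version uses only second moments, so it also covers Matoušek's method.

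**Proposition 1.** *For a digital $(t,s)$-sequence under either scrambling, and $\varphi\in L^2[0,1)^s$,*
$$
\|S^*(\varphi)\|_2\le(b-1)\,(b^t\Gamma)^{1/2}\sum_{\kappa\ne0}(|\kappa|+t)\,b^{|\kappa|/2}\sigma_\kappa .
$$

*Proof.* By Lemma 1,
$$
S^*(\nu_\kappa)\le(b-1)\sum_{l<m}\Big(\sum_BS_B(\nu_\kappa)^2\Big)^{1/2},
$$
where $B$ runs over the blocks of level $l$ in $[0,b^m)$. By (2), each inner sum has expectation at most $\Gamma b^m\sigma_\kappa^2$. Now apply (1). ∎

**Corollary 1.** *Consider a digital $(t,s)$-sequence under either scrambling, and suppose that $\sigma_\kappa=\mathcal O(b^{-\alpha|\kappa|})$ for some $\alpha>1/2$. Then the integration error is almost surely $\mathcal O(N^{-1})$. Moreover, every random sample size $\tau\ge1$, however it depends on the points, satisfies*
$$
\mathbb E\Big[\tau^2\Big(\frac1\tau\sum_{n<\tau}\varphi(\tilde{\mathbf x}^n)-I(\varphi)\Big)^2\Big]\le\|S^*(\varphi)\|_2^2<\infty .
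$$

The order $N^{-1}$ is exact unless $\varphi$ is almost everywhere constant. Indeed, the increments $S_{N+1}-S_N=\varphi(\tilde{\mathbf x}^N)-I(\varphi)$ then almost surely do not tend to zero, by the remark after (2).

### 3.2. Confidence bounds for smooth integrands

Let $\mathcal A$ be the set of $\varphi\in L^2[0,1)^s$ with $\sigma_\kappa\le b^{-|\kappa|}$ for all $\kappa\ne0$. Up to scaling, this is the class in Gerber (2015, Proposition 1). On it, a bound valid for all $N$ costs very little in terms of the confidence level.

**Theorem 3.** *Consider a nested scrambled $(t,s)$-sequence, and let $0<\delta\le e^{-e}$.*

1. *For $\varphi\in\mathcal A$ and $M\ge1$,*
$$\mathbb P\big(S_M^*>C(\log\log(M/\delta))^s\big)\le\delta .$$
*In particular, $S_N=\mathcal O((\log\log N)^s)$ almost surely.*
2. *If the sequence is digital, then for $\varphi\in\mathcal A$,*
$$\mathbb P\big(S^*>C(\log\log(1/\delta))^s\big)\le\delta .$$
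3. *For every sufficiently small $\delta$ there is a $\varphi\in\mathcal A$, depending on $\delta$ and on the sequence, with*
$$\mathbb P\big(S^*\ge c(\log\log(1/\delta))^s\big)\ge\delta .$$

We need a moment bound for one Haar component, which is also used in the appendix. Fix $\kappa\ne0$, and put $m=|\kappa|+t$ and $u=\{j:k_j\ge1\}$. Let $\kappa'$ be obtained by lowering each positive entry of $\kappa$ by one, and call the $\kappa'$-boxes *parents*. For a parent $R$, let $w(R)$ be the sum of the squared values of $\nu_\kappa$ on the $\kappa$-boxes in $R$. Then
$$
W:=\sum_Rw(R)=b^{|\kappa|}\sigma_\kappa^2 .
$$
Let $w_n=w(R)$ for the parent $R$ containing $\tilde{\mathbf x}^n$, and let $q(J)=\sum_{n\in J}w_n$. These quantities are measurable for the $\sigma$-field $\mathcal G$ generated by the permutations acting on the first $k_j'$ digits of coordinate $j$, $1\le j\le s$. A block $B$ of level $m$ has $q(B)=b^{t+|u|}W$.

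**Lemma 2.** *Consider a nested scrambled $(t,s)$-sequence. If $J$ is contained in a block of level $m$ and $p\ge2$, then*
$$
\mathbb E\big[|S_J(\nu_\kappa)|^p\,\big|\,\mathcal G\big]^{2/p}\le b^{t+s}(p-1)^s\,q(J),\qquad |S_J(\nu_\kappa)|\le b^{t+|\kappa|}\sigma_\kappa .
$$

*Proof.* Label the parents by their prefixes $v=(v_j)_{j\in u}$. Let $T_v$ be the sum of $\nu_\kappa(\tilde{\mathbf x}^n)$ over those $n\in J$ whose unscrambled point lies in the parent $v$.

Condition on $\mathcal G$. Then $T_v$ is a function of the independent permutations $\pi_{j,v_j}$, $j\in u$, and its average over any one of them is zero. Grouping any sum of the $T_v$ by the value of one prefix $v_j$ therefore produces martingale differences. For martingale differences one has
$$
\Big\|\sum_i X_i\Big\|_p^2\le(p-1)\sum_i\|X_i\|_p^2
$$
(Rio, 2009, Theorem 2.1). Applying this once for each $j\in u$ bounds the left-hand side of the first inequality by $(p-1)^{|u|}\sum_v\|T_v\|_p^2$, with conditional norms. Each $T_v$ has at most $b^{t+s}$ terms, and $\nu_\kappa(\tilde{\mathbf x}^n)^2\le w_n$. The Cauchy–Schwarz inequality now gives the first claim.

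For the second, $J$ puts at most $b^t$ points in each $\kappa$-box, so $|S_J(\nu_\kappa)|\le b^{t+|\kappa|}\|\nu_\kappa\|_1\le b^{t+|\kappa|}\sigma_\kappa$. ∎

*Proof of Theorem 3, parts 1 and 2.* Let $\ell=|\kappa|\ge1$. After discarding complete blocks, Lemma 2 gives
$$
|S_N(\nu_\kappa)|\le b^t,\qquad \|S_N(\nu_\kappa)\|_p\le Cp^{s/2}b^{-\ell/2}.
$$
Applying the second bound with exponent $p+\log K$ shows that a maximum of $K$ such variables has $L^p$ norm at most $C(p+\log K)^{s/2}b^{-\ell/2}$.

In part 1 take $K=M$ and $p=\log(M/\delta)$. In part 2 take $p=\log(1/\delta)$, and note that by Lemma 1 there are at most $K=b^{2(\ell+t)}$ distinct variables $S_N(\nu_\kappa)$. In both cases $p+\log K\le Cp\ell$. By (1), the $L^p$ norm of $S_M^*$, respectively $S^*$, is at most
$$
C\sum_{\ell\ge1}\ell^{s-1}\min\big\{1,(p\ell)^{s/2}b^{-\ell/2}\big\}\le C(\log p)^s .
$$
To see the last inequality, split the sum at $\ell=2s\log_bp$, beyond which $p^{s/2}\le b^{\ell/4}$.

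A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta$, which proves both bounds. The almost sure statement follows from the Borel–Cantelli lemma with $M=2^i$ and $\delta=2^{-i}$. ∎

Part 3 is proved in Appendix A.3.

Lemma 2 also shows that bounded variance and bounded remainder are different properties, even for digital sequences. When $s=1$ the variables $S_N(\nu_k)$ are martingale differences in $k$, so $\mathrm{Var}(S_N)\le C\sum_kb^k\sigma_k^2$. If $\sigma_k=b^{-k/2}/k$, the scrambled van der Corput sequence thus has $\sup_N\mathrm{Var}(S_N)<\infty$, while $S^*=\infty$ almost surely by Theorem 2.

## 4. Sequences that are not digital

The $(t,s)$ property alone does not give a bounded remainder, even for a linear integrand.

**Theorem 4.** *Let $s\ge1$, let $b\ge\max(3,s)$ be prime, and let $\varphi(\mathbf x)=x_1$. Put $t=0$ if $s=1$ and $t=1$ otherwise. There is a $(t,s)$-sequence in base $b$ such that, for every choice of the scrambling permutations and all large $M$,*
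$$
S_M^*\ge c\log\log M\quad(s=1),\qquad\quad S_M^*\ge c\log\log\log M\quad(s\ge2).
$$

For $s=1$ this matches Theorem 3. Note also that the first $N$ points of any $(0,1)$-sequence put $\lfloor N/b^k\rfloor$ or $\lceil N/b^k\rceil$ points in each $k$-box. This fixes the number of pairs with each length of common prefix, and hence the variance. So all $(0,1)$-sequences in base $b$ have the same variances, although their paths can behave differently.

The construction reorders a digital sequence which nearly repeats itself at a set $\mathcal V$ of levels. Put $\mathcal V=\mathbb N$ if $s=1$, and $\mathcal V=\{b^i-1:i\in\mathbb N\}$ otherwise.

**Lemma 3.** *For $b,s,t$ as in Theorem 4 there is a digital $(t,s)$-sequence $(\mathbf y^n)$ such that:*

*(a) for every $k$, digit $k+1$ of $y_1^n$ equals $n_k$ plus a function of $n_0,\dots,n_{k-1}$;*

*(b) for $k\in\mathcal V$, the first $k$ digits of every coordinate of $\mathbf y^{b^k}$ vanish.*

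*Proof.* For $s=1$ take the van der Corput sequence.

For $s\ge2$ choose distinct $\gamma_1=0,\gamma_2,\dots,\gamma_s\in\mathbb F_b$. For $f\in\mathbb F_b[X]$, let $\mathbf z(f)$ be the point whose $j$-th coordinate has as digits the coefficients of $f$ in increasing powers of $X-\gamma_j$. This is the construction of Faure (1982). By the Chinese remainder theorem, the polynomials of degree less than $m$ fill the $\kappa$-boxes evenly when $|\kappa|\le m$.

Let $f_k=1+X+\dots+X^{k-1}$, with $f_0=0$, and let $k_i=b^i-1$. The polynomial
$$
f_{k_{i+1}}-f_{k_i}=X^{k_i}\,\frac{(X^{b-1}-1)^{b^i}}{X-1}
$$
vanishes to order at least $k_i$ at every element of $\mathbb F_b$. Hence $\mathbf z(f_{k_i})$ converges digitwise to a point $\mathbf h$, and agrees with $\mathbf h$ in the first $k_i$ digits of each coordinate.

Define $\mathbf y^{b^k}=\mathbf h\ominus\mathbf z(f_k)$ and extend linearly. Then (b) holds. The first coordinate of $\mathbf y^{b^k}$ consists of $k$ zeros followed by ones, which gives (a). Finally, for $m\ge1$ the map $n\mapsto(\sum_kn_k,\sum_kn_kf_k)$ is a bijection from $[0,b^m)$ onto $\mathbb F_b\times\{f:\deg f<m-1\}$. A block of level $m$ is therefore a union of $b$ digital translates of $\{\mathbf z(f):\deg f<m-1\}$. So $(\mathbf y^n)$ is a $(1,s)$-sequence. ∎

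*Proof of Theorem 4.* To a word $v=(v_0,\dots,v_{k-1})$ assign the position
$$
\iota(v)=b^k+\sum_{i<k}v_ib^i .
$$
Distinct words get distinct positions, and $k<b^k\le\iota(v)<2b^k$. Define the digits of $n'$ recursively by
$$
n'_k=\begin{cases}n_k+n_{\iota(n_0',\dots,n_{k-1}')}\pmod b,&k\in\mathcal V,\\ n_k,&k\notin\mathcal V,\end{cases}
$$
and put $\mathbf x^n=\mathbf y^{n'}$. (Expansions ending in repeated digits $b-1$ can be avoided by a digital shift. This does not affect a statement about all choices of permutations.)

We first check the $(t,s)$ property. On a block of level $m$ the digits $n_k$, $k\ge m$, are fixed. From $n'_0,\dots,n'_{m-1}$ one recovers $n_{m-1},n_{m-2},\dots,n_0$ in turn, so $(n_0',\dots,n_{m-1}')$ runs once over all words of length $m$. For $k\ge m$, the digit $n_k'$ is fixed if $k\notin\mathcal V$. If $k\in\mathcal V$, then by (b) it does not affect the first $m$ digits of any coordinate. To $m$ digits, the block is thus a rearranged block of $(\mathbf y^n)$, as required.

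Now fix the permutations. Let $r\ge1$, $L=b^r$, $\mathcal K=\mathcal V\cap[r,L)$ and $N_1=\sum_{k\in\mathcal K}b^k$. Let $N_0$ be an integer whose digits vanish outside the positions $\iota(v)$ with $v$ of length in $\mathcal K$. These positions lie in $[L,b^L)$. The range $[N_0,N_0+N_1)$ splits into blocks $B_k$ of level $k$, one for each $k\in\mathcal K$. On $B_k$ we have $n_k=0$, and the digits at positions $L$ and above are those of $N_0$.

As $n$ runs over $B_k$, the word $v=(n'_0,\dots,n'_{k-1})$ takes each value once. By (a), the first $k$ digits of $x_1^n$ are a bijective function of $v$. The next digit is a function of $v$ plus the digit of $N_0$ at position $\iota(v)$. We choose that digit of $N_0$ so that digit $k+1$ of $\tilde x_1^n$ equals $b-1$. These choices do not conflict, because $\iota$ is injective.

With this choice, $B_k$ puts one first coordinate in the last $b$-th of each $b$-ary interval of length $b^{-k}$. Hence $S_{B_k}\ge\frac12-\frac1b\ge\frac16$, and
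$$
S_{N_0+N_1}-S_{N_0}\ge|\mathcal K|/6,\qquad N_0+N_1<b^{b^L}.
$$
Taking $r=\lfloor\log_b\log_b\log_bM\rfloor$ gives $S_M^*\ge|\mathcal K|/12$. It remains to note that $|\mathcal K|=b^r-r$ if $s=1$, and that $|\mathcal K|\ge r-\log_b(r+1)$ otherwise. ∎

## 5. Conclusion

For nested scrambling, the results can be summarized as follows.

1. Digital $(t,s)$-sequences have almost sure error $\mathcal O(N^{-1})$ whenever $\|\varphi\|_*<\infty$. For $(0,1)$-sequences this condition is necessary.
2. For digital sequences and the class $\mathcal A$, the best constant in a bound valid for all $N$ with probability $1-\delta$ has order $(\log\log(1/\delta))^s$.
3. General $(t,s)$-sequences lose at most a factor $(\log\log N)^s$ on $\mathcal A$, and in every dimension some of them lose an unbounded factor.

Two questions remain open for $s\ge2$. We have not characterized the integrands with bounded remainder. We also do not know the worst growth of the remainder on $\mathcal A$ over all $(t,s)$-sequences, which lies between the bounds of Theorems 3 and 4.

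## Appendix A. Proofs

### A.1. Proof of Theorem 1

By (1) it suffices to treat $\varphi=\nu_\kappa$ with $\kappa\ne0$ and $\sigma_\kappa>0$. We use the notation of Lemma 2 and scale $\nu_\kappa$ so that
$$
q([0,b^m))=b^{t+|u|}\,b^{|\kappa|}\sigma_\kappa^2=1 .
$$
We must then show that $\|S^*\|_2\le C$.

*Step 1: a simultaneous bound for all blocks.* Put $\tau_n=w_0+\dots+w_{n-1}$ for $0\le n\le b^m$. Let $F$ be the piecewise linear function on $[0,1]$ with $F(\tau_n)=S_n$. It is well defined, because $w_n=0$ implies $S_{n+1}=S_n$.

An increment of $F$ consists of a sum $S_J$ over an interval $J$ and at most two fractional terms $\theta\nu_\kappa(\tilde{\mathbf x}^n)$ with $0\le\theta\le1$. A fractional term spans a length $\theta w_n$ and has modulus at most $(\theta w_n)^{1/2}$. Lemma 2 therefore gives
$$
\mathbb E\big[|F(y)-F(x)|^4\,\big|\,\mathcal G\big]\le C|y-x|^2 .
$$
By Kolmogorov's continuity criterion (Revuz and Yor, 1999, Theorem I.2.1), such a bound controls the fourth moment of the Hölder constant of any order below $1/4$. So the Hölder constant $H$ of order $1/8$ satisfies $\mathbb E[H^4\mid\mathcal G]\le C$. In particular,
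$$
|S_B|\le H\,q(B)^{1/8}\quad\text{for every block }B\subseteq[0,b^m). \tag{3}
$$

*Step 2: reduction to pairs.* Fix $N$, let $B_0\subset\dots\subset B_m$ be the blocks of Lemma 1, and put $\mu_l=q(B_{l+1}\setminus B_l)$. By (3),
$$
|S_N|\le(b-1)H\sum_{l<m}\mu_l^{1/8}.
$$
Define the $\mathcal G$-measurable variables
$$
P_l=\sum_{b^l\le d<b^{l+1}}\ \sum_{n<b^m}w_n\,w_{n\oplus d},
$$
which do not depend on $N$. Every pair in $B_l\times(B_{l+1}\setminus B_l)$ occurs in this sum, so $\mu_l\,q(B_l)\le P_l$.

If $\mu_l\le q(B_l)$, it follows that $\mu_l\le P_l^{1/2}$. Otherwise $q(B_l)<q(B_{l+1})/2$. Number the levels of this second kind $i=0,1,\dots$ from the top. The $i$-th of them has $\mu_l\le q(B_{l+1})\le2^{-i}$. Consequently
$$
S^*\le CH\Big(1+\sum_{l<m}P_l^{1/16}\Big).
$$
Conditioning on $\mathcal G$, and then using the inequalities of Minkowski and Jensen, we obtain
$$
\|S^*\|_2\le C\Big(1+\sum_{l<m}(\mathbb EP_l)^{1/16}\Big). \tag{4}
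$$

*Step 3: counting pairs.* Say that an ordered pair of parents has *type* $\lambda\le\kappa'$ if, in each coordinate $j$, their longest common prefix has length $\lambda_j$. Put $h(\lambda)=|\kappa'|-|\lambda|$. There are at least $2^{-s}b^{|\kappa'|+h(\lambda)}$ pairs of type $\lambda$, and nested scrambling sends each of them to a uniformly distributed pair of the same type. Let $W_\lambda$ be the sum of $w(R)w(R')$ over these pairs. Then $\sum_\lambda W_\lambda=W^2\le1$.

By linearity, the type of the parents of $\mathbf x^n$ and $\mathbf x^{n\oplus d}$ depends only on $d$. If it is $\lambda$, then $\mathbf x^d$ lies in the $\lambda$-box at the origin. Let $D_{l,\lambda}$ be the number of $d\in[b^l,b^{l+1})$ that give type $\lambda$. Since $b^{m-|\kappa'|}\le b^{t+s}$,
$$
\mathbb EP_l\le C\sum_\lambda D_{l,\lambda}\,b^{-h(\lambda)}W_\lambda\le C\max_\lambda D_{l,\lambda}\,b^{-h(\lambda)} .
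$$

If $l\ge|\lambda|+t$, the $(t,s)$ property gives $D_{l,\lambda}\le b^{l+1-|\lambda|}$, and so $D_{l,\lambda}b^{-h(\lambda)}\le Cb^{l-m}$.

For smaller $l$, consider the indices $d<b^{|\lambda|+t}$ with $\mathbf x^d$ in the $\lambda$-box at the origin. They form a vector space with $b^t$ elements, so the leading digits of its nonzero elements occupy at most $t$ positions. Thus, among $l<|\lambda|+t$, we have $D_{l,\lambda}\le b^t$, and $D_{l,\lambda}\ne0$ for at most $t$ values of $l$.

Combining the two cases,
$$
\sum_{l<m}(\mathbb EP_l)^{1/16}\le C\sum_{l<m}b^{(l-m)/16}+Ct\sum_{\lambda\le\kappa'}b^{-h(\lambda)/16}\le C,
$$
because the last sum is at most $(1-b^{-1/16})^{-s}$. With (4), this proves the theorem. ∎

### A.2. Proof of Theorem 2

The proof gains a little at each scale by comparing maxima over neighbouring blocks, in the spirit of Schmidt (1972).

Put $a_k=b^{k/2}\sigma_k$ and $A_L=\sum_{k=1}^La_k$. Suppose, for a contradiction, that $A_L\to\infty$ and that $\mathbb P(S^*\le K)>0$ for some $K<\infty$. Let $\mathcal F_k$ be generated by the permutations acting on the first $k$ digits, and write
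$$
S_N^k=\mathbb E[S_N\mid\mathcal F_k]=\sum_{i=1}^kS_N(\nu_i).
$$

*Step 1: the $a_k$ are bounded.* A set of positive measure is almost surely visited, so $|\varphi-I(\varphi)|\le2K$ almost everywhere. Once sorted, the first $b^m$ scrambled points are independent and uniform in their respective $m$-boxes. Hence $S_{b^m}$ is a sum of independent, uniformly bounded variables, and its variance is $b^m\sum_{k>m}\sigma_k^2$.

If these variances were unbounded, the central limit theorem would give $\mathbb P(|S_{b^m}|\le K)\to0$ along a subsequence, contrary to assumption. Therefore
$$
V:=\sup_m\,b^m\sum_{k>m}\sigma_k^2<\infty,\qquad a_k^2\le bV. \tag{5}
$$

*Step 2: the gain at one scale.* Let $B$ be a block of level $k\ge3$, and let $B^{(1)},B^{(2)},B^{(3)}$ be its first three sub-blocks of level $k-3$. They lie in one block of level $k-1$. We claim that, for $\mathcal F_{k-3}$-measurable indices $N\in B^{(1)}$ and $N'\in B^{(3)}$,
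$$
\mathbb P\big(|S^k_{N'}-S^k_N|\ge ca_k\,\big|\,\mathcal F_{k-3}\big)\ge c. \tag{6}
$$

Use the notation of Lemma 2 with $\kappa=k$, so that $W=a_k^2$. Given $\mathcal F_{k-1}$, the difference $Z=S^k_{N'}-S_N^k$ is a constant plus $\sum_{N\le n<N'}\nu_k(\tilde x^n)$. These points have distinct parents, so the terms are independent and centred, with variances $w_n/b$. Each term is uniform on a list of $b$ values, so its fourth moment is at most $b$ times its squared variance. Conditionally on $\mathcal F_{k-1}$ we therefore have
$$
\mathbb EZ^4\le C(\mathbb EZ^2)^2,\qquad \mathbb EZ^2\ge q(B^{(2)})/b .
$$
By the Paley–Zygmund inequality, $Z^2\ge q(B^{(2)})/(2b)$ with conditional probability at least $c$.

Next, $q(B^{(2)})\le a_k^2$. Since $B^{(2)}$ has one point in each $(k-3)$-box, we also have $\mathbb E[q(B^{(2)})\mid\mathcal F_{k-3}]=a_k^2/b^2$. So, given $\mathcal F_{k-3}$, the event $q(B^{(2)})\ge a_k^2/(2b^2)$ has probability at least $1/(2b^2)$. This proves (6).

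*Step 3: adding the gains.* There are arbitrarily large $L$ such that the terms with $k\equiv L\pmod 3$ carry at least one third of $A_L$. For such an $L$, form a binary tree of blocks with root $[0,b^L)$. A block $B$ of level at least $3$ has children $B^{(1)}$ and $B^{(3)}$, and the leaves have a common level $\rho\le2$.

For a leaf put $N(B)=\min B$. For a block $B$ of level $k\ge3$, let $N(B)$ be whichever of $N(B^{(1)})$ and $N(B^{(3)})$ gives the larger value of $S^k$, taking the first in case of a tie. Then $N(B)\in B$ is $\mathcal F_k$-measurable.

Let $Y_k$ be the average of $S^k_{N(B)}$ over the blocks of level $k$ in the tree, so that $Y_\rho=0$. The identity $\max(x,y)=\frac12(x+y)+\frac12|x-y|$ gives
$$
Y_k-Y_{k-3}\ge\xi_k+\eta_k,
$$
where the two terms are as follows.

* $\xi_k$ is the average of $S^k_{N(B')}-S^{k-3}_{N(B')}$ over the blocks $B'$ of level $k-3$ in the tree. It is centred given $\mathcal F_{k-3}$, and Lemma 2 gives $\mathbb E\xi_k^2\le C(a_{k-2}^2+a_{k-1}^2+a_k^2)$.
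* $\eta_k$ is the average of $\min\{a_k,\frac12|S^k_{N(B^{(3)})}-S^k_{N(B^{(1)})}|\}$ over the blocks $B$ of level $k$ in the tree. It satisfies $0\le\eta_k\le a_k$, and (6) gives $\mathbb E[\eta_k\mid\mathcal F_{k-3}]\ge ca_k$.

Summing over $k$, we get $Y_L\ge c(A_L/3-a_1-a_2)+Z_L$, where $Z_L$ is the sum of the martingale differences $\xi_k+\eta_k-\mathbb E[\eta_k\mid\mathcal F_{k-3}]$. By (5),
$$
\mathbb EZ_L^2\le C\sum_{k\le L}a_k^2\le CV^{1/2}A_L .
$$
Hence $Y_L\to\infty$ in probability along the chosen values of $L$.

Finally, $Y_L=S^L_N$ for the $\mathcal F_L$-measurable index $N<b^L$ attached to the root. Given $\mathcal F_L$, the first $N$ points are independent and uniform in distinct $L$-boxes, so $\mathbb E(S_N-S_N^L)^2\le V$. Thus $S_N\to\infty$ in probability as well. Since $S^*\ge S_N$, this contradicts $\mathbb P(S^*\le K)>0$. ∎

### A.3. Proof of Theorem 3, part 3

We first find an integrand with a large remainder for the unscrambled sequence, by an orthogonality argument of the kind introduced by Roth (1954).

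For a finite set $J$ of indices, let $g_{\lambda,J}$ be the function equal to $b^{|\lambda|}\,\#\{n\in J:\mathbf x^n\in E\}$ on each $\lambda$-box $E$. Put $f_{\kappa,J}=\Delta_\kappa g_{\kappa,J}$. Then $g_{\lambda,J}=\sum_{\kappa\le\lambda}f_{\kappa,J}$ is an orthogonal decomposition, and
$$
\sum_{n\in J}\nu(\mathbf x^n)=\langle\nu,f_{\kappa,J}\rangle\quad\text{for $\nu$ in the range of }\Delta_\kappa. \tag{7}
$$

Let $B$ be a block of level $m>t$, and put $\mathcal K_m=\{\kappa:m-t<|\kappa|\le m+1\}$. If $|\lambda|=m+1$, then $\|g_{\lambda,B}\|_2^2\ge b^{2m+1}$, because the counts are integers with sum $b^m$. On the other hand, $\|f_{0,B}\|_2^2=b^{2m}$, and $f_{\kappa,B}=0$ for $0<|\kappa|\le m-t$. Hence
$$
\sum_{\kappa\in\mathcal K_m,\ \kappa\le\lambda}\|f_{\kappa,B}\|_2\ge b^m .
$$
There are at least $cm^{s-1}$ such $\lambda$, and each $\kappa\in\mathcal K_m$ lies below at most $(t+1)^s$ of them. Summing over $\lambda$ gives
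$$
\sum_{\kappa\in\mathcal K_m}\|f_{\kappa,B}\|_2\ge cm^{s-1}b^m. \tag{8}
$$

Take an integer $D>t+1$ and $N=\sum_{i=1}^Lb^{iD}$. The set $J=[0,N)$ is a union of blocks of levels $D,2D,\dots,LD$. Fix one of these levels $m$, and let $\kappa\in\mathcal K_m$. Blocks of higher level contribute zero to $f_{\kappa,J}$. A block $B'$ of level $m'<m$ puts at most $b^t$ points in each $\kappa$-box, so
$$
\|f_{\kappa,B'}\|_2^2\le\|g_{\kappa,B'}\|_2^2\le b^{m+1+t+m'}.
$$
Together, the lower blocks contribute at most $Cb^{m-D/2}$ in norm, with $C$ independent of $D$. Since $|\mathcal K_m|\le Cm^{s-1}$, we can fix $D=D(b,s,t)$ so large that (8) gives
$$
\sum_{\kappa\in\mathcal K_m}b^{-|\kappa|}\|f_{\kappa,J}\|_2\ge cm^{s-1}.
$$

The sets $\mathcal K_D,\mathcal K_{2D},\dots,\mathcal K_{LD}$ are disjoint and do not contain $0$. Define
$$
\varphi=\sum_\kappa b^{-|\kappa|}\frac{f_{\kappa,J}}{\|f_{\kappa,J}\|_2},
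$$
where $\kappa$ runs over the elements of their union with $f_{\kappa,J}\ne0$. Then $\varphi\in\mathcal A$ and $I(\varphi)=0$, and (7) gives $\sum_{n<N}\varphi(\mathbf x^n)\ge cL^s$.

This $\varphi$ depends only on the first $LD+1$ digits of each coordinate. All permutations acting on those digits are the identity with probability at least $(b!)^{-sb^{LD+1}}$, and on that event $S_N\ge cL^s$. For small $\delta$, the largest $L$ with $(b!)^{-sb^{LD+1}}\ge\delta$ satisfies $L\ge c\log\log(1/\delta)$. This proves part 3. ∎
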